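# A Sharp Efficiency Bound for Holdout Estimators in Linear Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the ridge path estimator of Sengupta and Sowell (2019) can be improved by changing its path. A training sample may propose any closed set of coefficients. A test sample then picks the candidate with the smallest instrumental variables (IV) objective, and there is no refit. For a fixed training share $\tau$, a fixed number of strong instruments and homoskedastic normal errors, we characterize the local asymptotic minimax risk of this class. It is strictly above the risk of two-stage least squares (2SLS).

When the loss is standardized by the 2SLS covariance, an explicit ellipsoid around the training estimate attains the bound. Its excess risk is at most $(1-\tau)/(2\tau)$ for any number $k$ of regressors. With a fixed incorrect prior, the excess risk of the ridge path is more than $2k-1$ times as large. Under mean squared error with fixed $k\ge2$, the smallest relative excess risk has order $\kappa^{-1/2}$, where $\kappa$ is the condition number of the 2SLS covariance.

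## 1 Introduction

This paper gives the efficiency bound for IV estimators that use a test sample only to choose among candidates. In the ridge path estimator of Sengupta and Sowell (2019), the training sample draws a curve from its IV estimate to a prior value, and the test sample picks a point on that curve. Their simulations show gains in mean squared error (MSE) over 2SLS when precision is low, and losses when precision is high and the sample is large. The losses could come from the ridge penalty, or from allowing the test sample to do nothing but choose. To separate the two causes, we keep the split and the selection rule and optimize over the candidate set. This covers every penalty, every prior and any number of tuning parameters.

The results answer the question in three ways. First, choosing has an unavoidable cost, and we find it exactly. No candidate set matches 2SLS uniformly in large samples (Theorem 1). Under standardized loss, for which 2SLS has risk $k$, an ellipsoid is optimal for every $k$ and $\tau$ (Theorem 2). Discarding the test sample would add $k(1-\tau)/\tau$ to the risk. The ellipsoid adds at most $(1-\tau)/(2\tau)$, so choosing can recover all but half a parameter's worth of the test sample. With $k=2$ and $\tau=0.7$, the risk is $3.81$ for the ridge path with a fixed incorrect prior, $2.16$ for the best candidate set, and $2$ for 2SLS.

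Second, the cost can be moved between directions. A curved and deliberately biased candidate set is almost efficient in $k-1$ directions, at a large cost in the remaining one. An uncertainty inequality shows that this trade is necessary. It gives the order of the bound under MSE, and its leading constant when one direction is much more precisely estimated than all the others (Theorem 3).

Third, the prior need not be given up. Under standardized loss, an ellipsoid around a shrunken training estimate comes within an additive constant of the best full-sample linear shrinkage. The constant depends on neither $k$ nor the local error in the prior, and it cannot be removed (Theorem 4).

All results concern strong instruments and let the sample size grow with $k$ and $\tau$ fixed. They do not rule out small sample gains, and they do not cover procedures that refit or average over splits.

Earlier work takes the candidate family as given. Sengupta and Sowell (2019) study the ridge path using the boundary asymptotics of Andrews (2002). Dæhlen, Hjort and Hobæk Haff (2026) obtain limit distributions for tuned estimators in general smooth families. Montiel Olea et al. (2026) approximate the distribution of ridge regression when the coefficients are local to the prior. Oracle inequalities for the holdout compare the selected candidate with the best one in the same family (Arlot and Celisse, 2010; Feng and Simon, 2019), and Chatterjee (2014) studies projection onto a given convex set. To our knowledge, the best available lower bound covering all candidate sets is the general bound of Hájek (1972), which is the risk of 2SLS. We replace it with the attainable one.

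Several tools are borrowed. Lemma 1 follows Le Cam's method of limit experiments, and the trimmed risk follows Hansen (2016). The effect of curvature on projections goes back at least to Efron (1975). Theorem 4 uses the shrinkage of James and Stein (1961) and is modeled on the oracle inequality of Donoho and Johnstone (1995).

Section 2 defines the estimators. Section 3 states the bounds. Section 4 evaluates them in the design of Sengupta and Sowell, and Section 5 concludes.

## 2 Holdout Estimators for the Linear Instrumental Variables Model

The data are iid observations from

$$y_i=x_i'\beta_0+\varepsilon_i,\qquad x_i=\Gamma_0'z_i+u_i,$$

with $k$ regressors and $m\ge k$ instruments. Sample 1, the training sample, has $n_1=[\tau n]$ observations. Sample 2, the test sample, has $n_2=n-n_1$. Fix $\tau\in(0,1)$ and write $q=1-\tau$.

Let $\hat\beta_j$ be the 2SLS estimate in sample $j$ and let $\hat A_j=X_j'P_{Z_j}X_j/n_j$. The test objective is

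$$Q(\beta)=\frac{(Y_2-X_2\beta)'P_{Z_2}(Y_2-X_2\beta)}{2n_2}=Q(\hat\beta_2)+\frac12(\beta-\hat\beta_2)'\hat A_2(\beta-\hat\beta_2).\tag{1}$$

A **holdout estimator** is a measurable choice of

$$\hat\beta\in\operatorname*{arg\,min}_{\beta\in C_n}Q(\beta),$$

where $C_n\subset\mathbb R^k$ is a nonempty closed set that is a measurable function of the training sample and, possibly, independent randomization. Estimators may be defined arbitrarily when a sample moment matrix is singular, an event whose probability tends to zero.

The ridge path estimator with prior $\beta^p$ is the case

$$C_n=\left\{\hat\beta_1+\alpha(\hat A_1+\alpha I)^{-1}(\beta^p-\hat\beta_1):0\le\alpha\le\infty\right\}.\tag{2}$$

By (1), a holdout estimator projects $\hat\beta_2$ onto $C_n$. Full-sample 2SLS instead moves, to first order, a fraction $q$ of the way from $\hat\beta_1$ to $\hat\beta_2$. The question is therefore how well a projection can imitate multiplication by $q$.

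For a nonempty closed $K\subset\mathbb R^k$, let $\Pi_K(x)$ be a point of $K$ nearest to $x$. It is unique for almost every $x$. With $G\sim N(0,I_k)$ and $W$ positive definite, define

$$e_K(x)=\Pi_K(x)-qx,\qquad \mathcal E(K)=\frac{E[e_K(G)e_K(G)']}{\tau q},\qquad \Delta_\tau(W)=\inf_K\operatorname{tr}\big(W\mathcal E(K)\big).\tag{3}$$

The infimum is over all nonempty closed sets, convex or not.

## 3 Asymptotic Behavior

Two assumptions are maintained throughout.

**Assumption 1.** $R_z=E[z_iz_i']$ is finite and nonsingular, and $\Gamma_0$ has rank $k$.

**Assumption 2.** $(\varepsilon_i,u_i')'$ is independent of $z_i$ and is $N(0,\Sigma)$ with $\Sigma$ positive definite.

Write $\sigma^2=E\varepsilon_i^2$, $A=\Gamma_0'R_z\Gamma_0$ and $\Omega=\sigma^2A^{-1}$. Thus $\Omega$ is the asymptotic covariance of 2SLS. Let $\hat\Omega_1$ be its usual consistent estimate from the training sample.

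For $h\in\mathbb R^k$, put $g_n=\Omega^{1/2}h/\sqrt n$ and $\gamma=E[u_i\varepsilon_i]/\sigma^2$. Let $\mathbb P_{n,h}$ be the distribution of the sample with coefficients

$$\beta_n=\beta_0+\frac{g_n}{1+\gamma'g_n},\qquad \Gamma_n=\Gamma_0(I+g_n\gamma'),$$

with the distributions of the instruments and of the reduced-form errors unchanged. To first order, $h$ is the displacement of $\beta$ in standard error units.

Since 2SLS can have infinite variance (Kinal, 1980), we use the trimmed asymptotic risk. For positive definite $M$,

$$\mathcal R(h)=\lim_{T\to\infty}\limsup_{n\to\infty}E_{n,h}\min\left\{T,\;n(\hat\beta-\beta_n)'M(\hat\beta-\beta_n)\right\}.$$

Set $W=\Omega^{1/2}M\Omega^{1/2}$. Full-sample 2SLS has risk $\operatorname{tr}W$ at every $h$. *Standardized loss* is $M=\Omega^{-1}$, which gives $W=I$. MSE is $M=I$, which gives $W=\Omega$.

Let $U_n$, $V_n$, $\xi_n$ and $K_n$ be the images of $\hat\beta_1$, $\hat\beta_2$, $\hat\beta$ and $C_n$ under $\beta\mapsto\sqrt n\,\Omega^{-1/2}(\beta-\beta_0)$. Closed sets are identified with their distance functions, with the topology of locally uniform convergence.

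**Lemma 1.** *Suppose $\operatorname{dist}(0,K_n)=O_p(1)$ under $\mathbb P_{n,0}$. Every subsequence has a further subsequence along which, for every $h$,*

$$(U_n,K_n,V_n,\xi_n)\Rightarrow\big(U,K,V,\Pi_K(V)\big)\quad\text{under }\mathbb P_{n,h}.$$

*Here $U\sim N(h,I/\tau)$, $V\sim N(h,I/q)$, and $V$ is independent of $(U,K)$. The conditional law of $K$ given $U$ does not depend on $h$.*

All proofs are in the appendix. The first theorem shows that (3) is the exact cost of choosing.

**Theorem 1.** *Under Assumptions 1 and 2:*

1. *Every holdout estimator satisfies $\sup_h\mathcal R(h)\ge\operatorname{tr}W+\Delta_\tau(W)$.*
2. *For any fixed nonempty closed $K$, the candidate set*
$$C_n=\hat\beta_1+(n\tau q)^{-1/2}\hat\Omega_1^{1/2}K\tag{4}$$
*gives $\mathcal R(h)=\operatorname{tr}W+\operatorname{tr}(W\mathcal E(K))$ for every $h$.*

*Hence the infimum of $\sup_h\mathcal R(h)$ over holdout estimators equals $\operatorname{tr}W+\Delta_\tau(W)$.*

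Normality is used only to construct the local alternatives. The formula in part 2 holds at $h=0$ for any errors with zero conditional mean and constant finite conditional covariance.

With a fixed incorrect prior, the ridge path is locally a half-line. This is the boundary effect identified by Sengupta and Sowell, and it gives the benchmark for what follows.

**Corollary 1.** *Fix $\beta^p\ne\beta_0$ and let $v$ be the unit vector along $\Omega^{1/2}(\beta^p-\beta_0)$. The ridge path estimator has, for every $h$,*

$$\mathcal R(h)=\frac{\operatorname{tr}W}{\tau}+\frac{2\tau-1}{2\tau q}\,v'Wv.$$

*Under standardized loss its excess over 2SLS is $(2k-1)\dfrac{q}{2\tau}+\dfrac{\tau}{2q}$.*

The next theorem solves the optimization in (3) for standardized loss. Write $\chi=|G|$ and $\Delta_k=\Delta_\tau(I_k)$.

**Theorem 2.** *For every $k\ge1$ and $\tau\in(0,1)$, the equation $r=q\,E[\chi\mid\chi>r]$ has a unique positive root $r_k$. The ball $\{|x|\le r_k\}$ is the unique minimizer of $\operatorname{tr}\mathcal E(K)$, and*

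$$\Delta_k=\frac{E\big(\min(\chi,r_k)-q\chi\big)^2}{\tau q}.$$

*Moreover $0<\Delta_k\le q/(2\tau)$, and $\Delta_k\to q/(2\tau)$ as $k\to\infty$.*

An optimal estimator therefore minimizes the test objective over

$$C_n=\left\{\beta:\;n\tau q\,(\beta-\hat\beta_1)'\hat\Omega_1^{-1}(\beta-\hat\beta_1)\le r_k^2\right\}.\tag{5}$$

By rotation invariance the ball has $\mathcal E=(\Delta_k/k)I$. So (5) has risk $(1+\Delta_k/k)\operatorname{tr}W$ for every $M$.

Since $\Delta_\tau(W)\ge\lambda_{\min}(W)\Delta_k>0$, no holdout estimator has risk at or below that of 2SLS for all $h$. This holds even for $k\ge3$ and standardized loss, where full-sample James–Stein shrinkage does dominate 2SLS.

Restricting attention to one tuning parameter does not raise the bound in Theorem 2. Take curves inside the ball that become dense in it. Their projections are bounded and converge to the projection onto the ball, so their risks approach $k+\Delta_k$.

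Now consider low precision, where the eigenvalues $w_1\ge\dots\ge w_k>0$ of $W$ are very unequal.

**Theorem 3.** *Let $k\ge2$. There are positive finite constants $c,C$, depending only on $k$ and $\tau$, such that:*

1. *For every nonempty closed $K$ and every unit vector $v$,*
$$\big(v'\mathcal E(K)v\big)\big(1+\operatorname{tr}\mathcal E(K)\big)\ge c.$$
2. *For every $W$, $\;c\sqrt{w_1w_k}\le\Delta_\tau(W)\le C\sqrt{w_1w_k}$.*
3. *If $w_k\to0$ with $\tau$ and $w_1,\dots,w_{k-1}$ fixed, then*
$$\Delta_\tau(W)=(2+o(1))\sqrt{\left(1-\frac2\pi\right)w_k\sum_{j<k}w_j}.$$

Under MSE, $\kappa=w_1/w_k$ is the condition number of $\Omega$, and part 2 says that the smallest relative excess risk has order $\kappa^{-1/2}$. In contrast, the relative excess in Corollary 1 is at least $\min(1,q/\tau)$ for every $\kappa$.

The upper bounds come from a pair of spheres placed on either side of the training estimate, far out along the most precisely estimated direction. Their curvature contracts the other directions by almost exactly $q$. The price is a large error in the direction that matters least. The leading constant in part 3 does not depend on the split.

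Finally, return to the prior. Center the local experiment at $\beta_0=\beta^p$, so that $h$ measures the error in the prior. Under standardized loss, the best fixed linear shrinkage of full-sample 2SLS toward $\beta^p$ has risk $k|h|^2/(k+|h|^2)$, and using it requires knowing $|h|$. Define

$$t=\min\left\{1,\frac{k}{n\tau(\hat\beta_1-\beta^p)'\hat\Omega_1^{-1}(\hat\beta_1-\beta^p)}\right\},\qquad p=\frac{1-t}{\tau},\qquad \tilde\beta=t\beta^p+(1-t)\hat\beta_1,$$

and

$$C_n=\left\{\beta:\;n(\beta-\tilde\beta)'\hat\Omega_1^{-1}(\beta-\tilde\beta)\le\frac{kp^2}{p+1/q}\right\}.\tag{6}$$

**Theorem 4.** *Under Assumptions 1 and 2, standardized loss and $\beta_0=\beta^p$, the holdout estimator based on (6) satisfies*

$$\mathcal R(h)\le\frac{k|h|^2}{k+|h|^2}+C_\tau\qquad\text{for all }k\text{ and }h,$$

*where $C_\tau$ depends only on $\tau$. No holdout estimator satisfies this inequality for all $h$ with a constant below $\Delta_k$.*

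In (6) the training sample sets the amount of shrinkage, and the test sample chooses the direction of a step away from the shrunken estimate. The ridge path uses the test sample to set the amount of shrinkage.

## 4 Numerical Comparison

The simulation design of Sengupta and Sowell has $k=2$, $\tau=0.7$ and $\Omega=\operatorname{diag}(1/2,\delta^{-2})$, with $\beta^p-\beta_0$ proportional to $(1,1)'$. Theorem 2 gives $r_2\approx0.401$ and $\Delta_2\approx0.163$. Table 1 evaluates the formulas of Section 3; it is not a simulation.

**Table 1.** Trimmed asymptotic value of $n\times$MSE.

| $\delta$ | 2SLS | Ellipsoid (5) | Training sample only | Ridge path |
|---|---|---|---|---|
| 1.00 | 1.50 | 1.62 | 2.14 | 2.94 |
| 0.50 | 4.50 | 4.87 | 6.43 | 9.87 |
| 0.25 | 16.5 | 17.8 | 23.6 | 38.4 |
| 0.10 | 100.5 | 108.7 | 143.6 | 238.3 |

The ellipsoid lowers the risk of the ridge path by 45 to 54 percent. No other candidate set can lower the worst-case risk by a further 8 percent. As $\delta\to0$, after $n\to\infty$, Theorem 3 shows that the smallest excess over 2SLS is asymptotic to $0.85/\delta$. The excess of the ridge path is asymptotic to $1.38/\delta^2$.

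Dividing the first three ridge entries by $n=500$ gives $0.006$, $0.020$ and $0.077$. Table 1 of Sengupta and Sowell reports simulated values $0.006$, $0.020$ and $0.079$. At $\delta=0.1$ the approximation gives $0.477$ against their $0.295$, so the asymptotic comparison is not a reliable guide in that case.

## 5 Conclusion

A test sample that only chooses among candidates cannot deliver full efficiency. This paper characterizes the loss for all positive definite quadratic criteria and computes it exactly under standardized loss. In the design of Sengupta and Sowell, most of the large sample loss of the ridge path is due to the shape of the path and can be removed.

The results also show how to build better candidate sets. An ellipsoid is optimal under standardized loss, and a displaced pair of spheres is rate optimal under MSE. An ellipsoid around a shrunken estimate retains the benefit of a good prior.

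Three questions remain open: the exact optimal set for a general weight matrix, the best constant in Theorem 4, and the corresponding bound under weak instruments.

# Appendix

Here $x$ denotes a generic point of $\mathbb R^k$, and $\|\cdot\|_j$ is the $L^j$ norm of a random vector. For a nonempty closed $K$, write $\rho(x)=\operatorname{dist}(x,K)$ and $b=\rho(0)$. The subscript $K$ is often dropped.

We use the following standard facts (see Asplund, 1973). The function $\rho$ is 1-Lipschitz. The function

$$\psi(x)=\tfrac12\big(|x|^2-\rho(x)^2\big)=\sup_{y\in K}\big(y'x-\tfrac12|y|^2\big)$$

is finite and convex, and every nearest point to $x$ is a subgradient of $\psi$ at $x$. Consequently $\Pi$ is monotone, it is unique almost everywhere, and $\nabla\rho^2=2(x-\Pi(x))$ almost everywhere. Also

$$b\le|\Pi(x)|\le b+2|x|.\tag{7}$$

## A Proof of Lemma 1

Distance functions form a closed subset of $C(\mathbb R^k)$. Indeed, suppose they converge locally uniformly to $\rho$, and put $K=\{\rho=0\}$. The nearest points to any $x$ have a limit point in $K$ at distance $\rho(x)$ from $x$, while the Lipschitz property gives $\rho\le\operatorname{dist}(\cdot,K)$. By the Arzelà–Ascoli theorem, the distance functions with $\rho(0)\le c$ form a compact set. Thus $\rho_n=\operatorname{dist}(\cdot,K_n)$ is tight under $\mathbb P_{n,0}$.

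Under $\mathbb P_{n,0}$, the usual expansion of 2SLS gives $U_n\Rightarrow N(0,I/\tau)$, $V_n\Rightarrow N(0,I/q)$ and

$$\tau U_n+qV_n=\frac{\Omega^{1/2}}{\sigma^2\sqrt n}\sum_{i=1}^n\Gamma_0'z_i\varepsilon_i+o_p(1).\tag{8}$$

By (1), $\xi_n$ is a nearest point of $K_n$ to $V_n$ in the metric $\Omega^{1/2}\hat A_2\Omega^{1/2}/\sigma^2$, which converges in probability to $I$. Hence, with probability tending to one,

$$\rho_n(\xi_n)=0,\qquad \rho_n(V_n)\le|\xi_n-V_n|\le(1+o_p(1))\rho_n(V_n).$$

So $\xi_n$ is tight. Pass to a subsequence along which $(U_n,\rho_n,V_n,\xi_n)$ converges in law to $(U,\rho,V,\xi)$. Then $\rho(\xi)=0$ and $|\xi-V|=\rho(V)$. The two samples are independent, so $V$ is independent of $(U,\rho)$. Since $V$ has a density, $\xi=\Pi_K(V)$ almost surely.

Next, $\Gamma_n(\beta_n-\beta_0)=\Gamma_0g_n$. Under $\mathbb P_{n,h}$ the vector formed from $y_i-x_i'\beta_0$ and $x_i-\Gamma_0'z_i$ is therefore conditionally normal, with covariance $\Sigma$ and mean $(1,\gamma')'z_i'\Gamma_0g_n$. The vector $(1,\gamma')'$ is the first column of $\Sigma$ divided by $\sigma^2$. Using (8), under $\mathbb P_{n,0}$,

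$$\log\frac{d\mathbb P_{n,h}}{d\mathbb P_{n,0}}=\sum_i\frac{2\varepsilon_iz_i'\Gamma_0g_n-(z_i'\Gamma_0g_n)^2}{2\sigma^2}=h'(\tau U_n+qV_n)-\frac{|h|^2}2+o_p(1).$$

The limiting likelihood ratio has mean one, so the measures are contiguous. Le Cam's third lemma (van der Vaart and Wellner, 1996, Theorem 3.10.7) says that the limit law under $\mathbb P_{n,h}$ is the null limit law reweighted by this ratio, which is $\exp(\tau h'U+qh'V-|h|^2/2)$. The reweighting shifts $U$ and $V$ by $h$. It preserves both the independence and the conditional law of $K$ given $U$. ∎

## B Proofs of Theorem 1 and Corollary 1

Write $|x|_W^2=x'Wx$ and note that $\sqrt n\,\Omega^{-1/2}(\beta_n-\beta_0)\to h$. If $\xi_n\Rightarrow\xi$ under $\mathbb P_{n,h}$ along a subsequence, then $\mathcal R(h)\ge E|\xi-h|_W^2$, by weak convergence for each $T$ and then monotone convergence. Equality holds if the whole sequence converges.

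**Part 1.** We may assume $\mathcal R(0)<\infty$. Markov's inequality then shows that $\xi_n$ is tight under $\mathbb P_{n,0}$, and hence so is $\operatorname{dist}(0,K_n)$. Lemma 1 gives

$$\mathcal R(h)\ge E_h|\Pi_K(V)-h|_W^2\qquad\text{for all }h.$$

Average the right side over $h\sim N(0,I/a)$, where $a>0$. Put

$$q_a=\frac q{1+a},\qquad\tau_a=1-q_a,\qquad\mu=\frac{\tau U}{\tau+a},\qquad s^2=\frac1{\tau+a}+\frac1q=\frac1{(1+a)\tau_aq_a}.$$

The set $K$ carries no information about $h$ beyond $U$. Hence $V=\mu+sG$, with $G$ standard normal and independent of $(U,K)$, and

$$h\mid U,K,V\;\sim\;N\big(\mu+q_asG,\;I/(1+a)\big).$$

With $K'=(K-\mu)/s$, we have $\Pi_K(V)=\mu+s\Pi_{K'}(G)$. Conditioning on $(U,K)$, the average risk is

$$\frac{\operatorname{tr}W}{1+a}+s^2E|\Pi_{K'}(G)-q_aG|_W^2\;\ge\;\frac{\operatorname{tr}W+\Delta_{\tau_a}(W)}{1+a}.$$

By Minkowski's inequality, $\sqrt{\tau q\Delta_\tau(W)}=\inf_K\|W^{1/2}(\Pi_K(G)-qG)\|_2$ is Lipschitz in $q$. Let $a\to0$.

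**Part 2.** Since $\Omega^{-1/2}\hat\Omega_1^{1/2}\to I$ in probability, the sets $K_n$ converge, jointly with $U_n$, to $U+(\tau q)^{-1/2}K$. Put $G=\sqrt{\tau q}\,(V-U)$ and $\bar Z=\tau U+qV$. These are independent, with laws $N(0,I)$ and $N(h,I)$. Lemma 1 gives, along the whole sequence,

$$\xi_n\Rightarrow U+(\tau q)^{-1/2}\Pi_K(G)=\bar Z+(\tau q)^{-1/2}e_K(G).$$

The risk formula follows from independence. ∎

**Corollary 1.** The point of (2) with parameter $\alpha$ lies at distance at least $\alpha|\beta^p-\hat\beta_1|/(\alpha+\lambda_{\max}(\hat A_1))$ from $\hat\beta_1$. So the points of $K_n$ in any bounded set have $\sqrt n\alpha=O_p(1)$ uniformly. Uniformly over bounded $\sqrt n\alpha$, the corresponding point of $K_n$ is

$$U_n+\sqrt n\alpha\,\sigma^{-2}\Omega^{1/2}(\beta^p-\beta_0)+o_p(1).$$

Thus $K_n$ converges to $U+\mathbb R_+v$, and the calculation in part 2 applies with $K=\mathbb R_+v$. Here $e_K(G)=(v'G)_+v-qG$, so

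$$E[e_K(G)e_K(G)']=q^2I+(\tfrac12-q)vv'.$$

Substitution gives both formulas. ∎

## C Proof of Theorem 2

Almost everywhere, $e(x)=\tau x-\frac12\nabla\rho^2(x)$, and so

$$|e(x)|^2=\tau^2|x|^2-\tau x'\nabla\rho^2(x)+\rho(x)^2.$$

Gaussian integration by parts gives $E[G'\nabla f(G)]=E[(|G|^2-k)f(G)]$ for locally Lipschitz $f$ whose gradient has polynomial growth. With $r_0^2=k+1/\tau$, it follows that

$$E|e(G)|^2=\tau^2k+\tau E\big[(r_0^2-\chi^2)\rho(G)^2\big].\tag{9}$$

For any real $R$, the same calculation with $(|x|-R)_+$ in place of $\rho$ gives

$$F(R):=E\big(\min(\chi,R)-q\chi\big)^2=\tau^2k+\tau E\big[(r_0^2-\chi^2)(\chi-R)_+^2\big].\tag{10}$$

Fix a unit vector $\omega$ and put $R_\omega=r_0-\rho(r_0\omega)$. Because $\rho$ is nonnegative and 1-Lipschitz,

$$\rho(r\omega)\ge(r-R_\omega)_+\ \text{ for }0\le r\le r_0,\qquad \rho(r\omega)\le(r-R_\omega)_+\ \text{ for }r\ge r_0.$$

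The weight in (9) changes sign at exactly $r_0$. Therefore, for all $r\ge0$,

$$(r_0^2-r^2)\rho(r\omega)^2\ge(r_0^2-r^2)(r-R_\omega)_+^2.\tag{11}$$

The direction $\omega=G/|G|$ is independent of $\chi$. Equations (9)–(11) then yield

$$E|e(G)|^2\ge E\,F(R_\omega)\ge\inf_RF(R).$$

Differentiation gives

$$F'(R)=2\,P(\chi>R)\big(R-qE[\chi\mid\chi>R]\big),$$

which is negative for $R\le0$. For $R\ge0$ the last factor equals $\tau R-qE[\chi-R\mid\chi>R]$. The density of $\chi$ is log-concave, so its mean residual life is nonincreasing. The factor is therefore strictly increasing and unbounded. It has a unique root $r_k>0$, which is the unique minimizer of $F$.

The ball of radius $r_k$ attains $F(r_k)$. Any other minimizer must have $R_\omega=r_k$ and equality in (11) almost everywhere. By continuity $\rho(x)=(|x|-r_k)_+$, so the set is that ball.

The integrand defining $F(r_k)$ is almost surely positive, so $\Delta_k>0$. For $R\ge0$ we have $|\min(\chi,R)-q\chi|\le|R-q\chi|$. Taking $R=qE\chi$ gives $F(r_k)\le q^2\operatorname{Var}\chi$. Watson's (1959) inequality $\Gamma(t+1)/\Gamma(t+\frac12)>\sqrt{t+\frac14}$, valid for $t\ge0$, gives $(E\chi)^2>k-\frac12$ at $t=(k-1)/2$. Hence $\Delta_k\le q/(2\tau)$.

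Finally let $k\to\infty$, so that $\chi-\sqrt k\Rightarrow N(0,\frac12)$. Since $F(r_k)$ is bounded, $\min(1,r_k/\sqrt k)\to q<1$, and therefore $P(\chi>r_k)\to1$. Now

$$F(r_k)\ge q^2E\big[(\chi-r_k/q)^2\mathbf 1\{\chi>r_k\}\big].$$

Along any subsequence on which $r_k/q-\sqrt k$ converges in $[-\infty,\infty]$, Fatou's lemma bounds the lower limit of the right side below by $q^2/2$. ∎

## D Proof of Theorem 3

By rotation invariance, take $W$ diagonal. Write $x=(\tilde x,x_k)$ and $e=(\tilde e,e_k)$, and let $\iota$ be the last coordinate vector. Constants depend only on $k$ and $\tau$.

**An identity along normal segments.** For $0<\lambda<1$, let $S(x)=(1-\lambda)x+\lambda\Pi(x)$. By the triangle inequality, $\Pi(x)$ is the unique nearest point to $S(x)$. Using $\Pi(x)-x=e(x)-\tau x$, we obtain

$$e(S(x))=(1-q\lambda)e(x)+\tau q\lambda x.\tag{12}$$

Monotonicity of $\Pi$ gives $|S(x)-S(y)|\ge(1-\lambda)|x-y|$. Hence, for Borel sets $D$,

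$$\operatorname{Leb}(S^{-1}D)\le(1-\lambda)^{-k}\operatorname{Leb}(D).\tag{13}$$

**Part 1.** Take $\lambda=1/(2+b)$, and let $B_j$ be the centered ball of radius $j$. On $B_1$ we have $|S(x)-x|=\lambda\rho(x)\le1$, so $S(B_1)\subset B_2$. By (12) and (13), in Lebesgue norms,

$$\tau q\lambda\|v'x\|_{L^2(B_1)}\le(1+2^{k/2})\|v'e\|_{L^2(B_2)}.$$

The normal density is bounded below on $B_2$. Together with (7), this gives

$$(2+b)\,\|v'e(G)\|_2\ge c,\qquad b\le\|e(G)\|_2+\sqrt k.\tag{14}$$

Part 1 follows.

**Lower bound in part 2.** We have $\operatorname{tr}(W\mathcal E)\ge\max(w_1\mathcal E_{11},\,w_k\operatorname{tr}\mathcal E)$. If $\operatorname{tr}\mathcal E\le1$, part 1 bounds the first term below by $cw_1/2$. Otherwise it bounds the geometric mean of the two terms below by $\sqrt{cw_1w_k/2}$.

**Upper bounds in parts 2 and 3.** Let $\mu=E|G_k|=\sqrt{2/\pi}$. For $L\ge1$, let $K$ be the union of the two spheres with centers $\pm L\iota$ and radius $q(L-\mu)$. For $x_k>0$ the nearest point lies on the upper sphere. With $d=|x-L\iota|$,

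$$\Pi(x)=L\iota+q(L-\mu)\frac{x-L\iota}{d},\qquad \tilde e(x)=q\tilde x\,\frac{L-\mu-d}{d}.$$

The case $x_k<0$ is symmetric. Since $|L-d|\le|x|$ and $|\tilde x|\le d$,

$$L|\tilde e(x)|\le2|x|(1+|x|),\qquad |e_k(x)|\le2L+|x|.\tag{15}$$

Thus $\operatorname{tr}(W\mathcal E)\le C(w_1L^{-2}+w_kL^2)$. The choice $L=(w_1/w_k)^{1/4}$ completes part 2.

As $L\to\infty$, we have $L\tilde e(x)\to q\tilde x(|x_k|-\mu)$ and $|e_k(x)|/L\to\tau$ almost everywhere. Put $s=\sum_{j<k}w_j$. By (15) and dominated convergence,

$$\tau q\operatorname{tr}(W\mathcal E)=(1+o(1))\left[q^2\left(1-\frac2\pi\right)\frac s{L^2}+\tau^2w_kL^2\right].$$

Choosing $L$ to equate the two terms gives the upper bound in part 3.

**Lower bound in part 3.** Take a sequence $w_k=\epsilon\to0$ and sets $K_\epsilon$ along which $\operatorname{tr}(W\mathcal E(K_\epsilon))/\sqrt\epsilon$ converges to $\liminf\Delta_\tau(W)/\sqrt\epsilon$. The limit is finite by part 2. We pass to subsequences freely.

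*Step 1: limits.* We have $\|\tilde e(G)\|_2=O(\epsilon^{1/4})$ and $\|e_k(G)\|_2=O(\epsilon^{-1/4})$. By (14), $b\to\infty$ and $b=O(\epsilon^{-1/4})$. So $f_\epsilon=b\tilde e$ is bounded in Gaussian $L^2$, and we may assume that it converges weakly to some $f$.

By (7), the convex functions $(\psi-\psi(0))/b$ are uniformly Lipschitz on bounded sets. We may assume that they converge locally uniformly to a convex function $\varphi$. Their subgradients $\Pi(x)/b$ then converge to $\nabla\varphi(x)$ wherever $\varphi$ is differentiable, and (7) gives $|\nabla\varphi|=1$ there.

The first $k-1$ coordinates of $\Pi/b$ equal $(\tilde e+q\tilde x)/b$, which tends to zero in $L^2$. Hence $\varphi$ is a convex function of $x_k$ alone, with slope $\pm1$. For some $a\in[-\infty,\infty]$,

$$\Pi(x)/b\to\operatorname{sign}(x_k-a)\,\iota\quad\text{almost everywhere.}\tag{16}$$

*Step 2: the form of $f$.* Fix $t>0$ and use $\lambda=t/b$ in (12), which gives

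$$f_\epsilon(S(x))=(1-qt/b)f_\epsilon(x)+\tau qt\,\tilde x.\tag{17}$$

Let $D$ be a bounded open box in $\{x_k>a\}$ and put $D'=D+t\iota$. By (16), $S(x)\to x+t\iota$ almost everywhere on $D$. By (7), $S(D)$ stays in a fixed bounded set.

By (13), the image under $S$ of Lebesgue measure on $D$ has a density $p_\epsilon\le(1-t/b)^{-k}$. Its total mass is $\operatorname{Leb}(D)$, and $\int_{D'}p_\epsilon\to\operatorname{Leb}(D)$. Therefore

$$\int(p_\epsilon-\mathbf 1_{D'})^2\le\big((1-t/b)^{-k}+1\big)\operatorname{Leb}(D)-2\int_{D'}p_\epsilon\to0.$$

It follows that $\int_Df_\epsilon\circ S=\int f_\epsilon p_\epsilon\to\int_{D'}f$. Integrating (17) and passing to the limit gives

$$\int_{D'}f=\int_Df+\tau qt\int_D\tilde x.$$

This holds for all such $D$ and all $t>0$. So on $\{x_k>a\}$, the function $f(x)-\tau q\,\tilde xx_k$ is almost everywhere a function of $\tilde x$ alone. The same argument with $D'=D-t\iota$ shows that $f(x)+\tau q\,\tilde xx_k$ is a function of $\tilde x$ alone on $\{x_k<a\}$.

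*Step 3: the constant.* Condition on $G_1,\dots,G_{k-1}$ and on $J=\mathbf 1\{G_k>a\}$. By Step 2, for $j<k$,

$$Ef_j(G)^2\ge(\tau q)^2E\operatorname{Var}(G_k\mid J)\ge(\tau q)^2\left(1-\frac2\pi\right).$$

The last inequality is the classical bound for a two-cell normal quantizer (Max, 1960). It is immediate for infinite $a$. For finite $a$,

$$E\operatorname{Var}(G_k\mid J)=1-\frac{\phi(a)^2}{\Phi(a)(1-\Phi(a))},$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. Comparing a square with its circumscribed disc gives $(2\Phi(a)-1)^2\le1-e^{-a^2}$, which shows that the ratio is at most $2/\pi$.

Weak lower semicontinuity now gives

$$\liminf\,b^2\sum_{j<k}w_jEe_j(G)^2\ge(\tau q)^2(1-2/\pi)s.$$

By (16) and Fatou's lemma, $\liminf Ee_k(G)^2/b^2\ge1$. The inequality of arithmetic and geometric means yields

$$\frac{\tau q\operatorname{tr}(W\mathcal E)}{\sqrt\epsilon}\ge2\Big(\sum_{j<k}w_jEe_j(G)^2\Big)^{1/2}\big(Ee_k(G)^2\big)^{1/2}\ge2\tau q\sqrt{(1-2/\pi)s}-o(1).\qquad∎$$

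## E Proof of Theorem 4

Constants $C$ in this proof depend only on $\tau$. By Lemma 1, $\mathcal R(h)=E|\xi-h|^2$, where $\xi$ is the projection of $V$ onto the ball with center $c$ and radius $r$ given by

$$t=\min\left(1,\frac k{\tau|U|^2}\right),\qquad p=\frac{1-t}\tau,\qquad c=(1-t)U,\qquad r=\frac{\sqrt k\,p}{\sqrt{p+1/q}}.$$

Let $\nu=\|U\|_2=\sqrt{|h|^2+k/\tau}$. Define $t_*,p_*,c_*,r_*$ by the same formulas with $|U|$ replaced by $\nu$ in $t$. Put

$$s=\frac{|h|^2}{k+|h|^2},\qquad D=V-c_*,\qquad \xi_*=c_*+qsD,\qquad\eta=\xi_*-h.$$

Direct calculation gives $\xi_*=s(\tau U+qV)$ and $\|D\|_2^2=k(p_*+1/q)$, and

$$r_*=qs\|D\|_2,\qquad E|\eta|^2=ks,\qquad E[U'\eta]=E[D'\eta]=0.\tag{18}$$

Each $N\in\{U,D\}$ is Gaussian with covariance at most $CI$ and has $\|N\|_2^2\ge k$. Gaussian concentration gives

$$\big\|\,|N|-\|N\|_2\,\big\|_4\le C.\tag{19}$$

**Distance from the oracle.** Since $\nu^2\ge k/\tau$,

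$$|t-t_*|\le\frac{2\,\big||U|-\nu\big|}{\max(|U|,\nu)}.$$

The function $p\mapsto p/\sqrt{p+1/q}$ is $\sqrt q$-Lipschitz on $[0,\infty)$. Hence

$$|c-c_*|+|r-r_*|\le C\big||U|-\nu\big|.$$

Projection onto a ball is 1-Lipschitz in the center and in the radius. The projection of $V$ onto the ball $(c_*,r_*)$ differs from $\xi_*$ by

$$\big|\min(|D|,r_*)-qs|D|\big|\le qs\,\big||D|-\|D\|_2\big|.$$

By (19), $\|\xi-\xi_*\|_2\le C$.

**The cross term.** Write $\xi=c+\theta(V-c)$ with $\theta\in[0,1]$. Then

$$\xi-\xi_*=(1-\theta)(c-c_*)+(\theta-qs)D.$$

The first term is parallel to $U$ and has $L^2$ norm at most $C$. The second is parallel to $D$ and, by the triangle inequality, also has $L^2$ norm at most $C$. By the Cauchy–Schwarz inequality, it suffices to bound $N'\eta/|N|$ in $L^2$ for $N\in\{U,D\}$. We have

$$\frac{|N'\eta|}{|N|}\le\frac{|N'\eta|}{\|N\|_2}+\frac{|\eta|\,\big||N|-\|N\|_2\big|}{\|N\|_2}.$$

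By (18), $N'\eta$ has mean zero. The Gaussian Poincaré inequality then gives $E(N'\eta)^2\le C(\|N\|_2^2+k)$, which bounds the first term. The second is bounded by (19) and $\|\eta\|_4\le C\sqrt k$. Thus $|E(\xi-\xi_*)'\eta|\le C$, and

$$E|\xi-h|^2=E|\eta|^2+2E(\xi-\xi_*)'\eta+E|\xi-\xi_*|^2\le ks+C.$$

Finally, $ks\le k$. An inequality of this form with a constant below $\Delta_k$ would contradict Theorem 1. ∎
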